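\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\J}{\mathcal J}

\title{\textbf{The temperature of minibatch optimal transport}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative flows are often trained on pairs obtained by solving an exact
optimal-transport problem between $n$ data points and Gaussian noise. We
identify the law of these pairs in every dimension, for every $n$ and every
atomless data distribution with finite variance. After each noise vector is
moved by a mean squared distance $O(\log\log n)$, with a universal constant,
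the pairs become independent samples of an \emph{entropic} optimal-transport
plan. Its temperature, which may depend on the data point, is fixed by
requiring that each point carry $\log n$ nats of information about the noise.
For comparison, in high dimension the matching typically shifts the noise by a
squared distance of order $\log n$. Increasing the batch size is therefore an
annealing. For nearly orthogonal data the matched pairs are, to leading order,
those of a diffusion model at a finite noise level. For a Gaussian mixture in
dimension $d\gg\log n$ the temperature is of order $\sqrt{d/\log n}$, and the
exponentially thin speciation layer of optimal transport does not form.
\end{abstract}

\section*{Introduction}

Biroli and M\'ezard \cite{BM} recently placed generative diffusion and optimal
transport on a common temperature scale. They observed that data and their
noised version form an entropic optimal coupling. For a Gaussian mixture in
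dimension $d$, they found that diffusion separates the modes at a temperature
of order $\sqrt d$, whereas the shock of optimal transport requires a
temperature exponentially small in $d$.

There seems to be an easy way to reach the cold end of this scale: draw $n$
data points and solve the transport problem for them exactly, with no
regularization. This is done in flow matching, either on minibatches
\cite{Pooladian,Tong} or on the whole training set \cite{MH}. We ask which
coupling this procedure produces in high dimension. The answer is that it
produces an entropic coupling at a positive temperature, set by the sample
size.

Earlier work covers three limits of this question. When the distributions are
fixed and $n\to\infty$, the minibatch coupling converges to the optimal one;
see \cite{Pooladian,Boite}, and \cite{AKT,AST} for the cost of random
matchings. When $d\to\infty$ first and the data are isotropic, the costs become
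independent and one finds a random assignment problem, of the type studied in
\cite{MP,Aldous}. For product distributions and $n$ exponential in $d$, random
coding relates the leading order of the cost to optimal transport under a
mutual-information constraint \cite{Saldi,Liu}. This last line of work is the
closest to ours. Liu \cite{Liu} also estimates the constrained problem for
general data, up to multiplicative constants. The result below requires no
limit and no product structure, and it describes the joint law of the whole
matched sample.

Section~\ref{sec:result} defines the relevant entropic plan and states the
result. For general data one temperature is not enough: each data point
receives its own.

Section~\ref{sec:proof} contains the proof. The usual way to compare two plans
is to compare their costs, but this gives no control on features of the data
which have a small amplitude. We use instead a volume argument on the midpoints
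of transport cells, in which the scale of the data never appears.

Section~\ref{sec:consequences} draws the consequences for generative models. It
identifies the regime in which minibatch transport reduces to diffusion,
relates its temperature to the collapse transition of \cite{BBBM}, and
revisits speciation in the mixture studied in \cite{BM}.

\section{Sampled optimal transport as entropic optimal transport}
\label{sec:result}

\subsection{Transporting noise to a sample}

Let $P_0$ be a probability distribution on $\R^d$ with no atoms and a finite
second moment. Let $\gamma$ be the standard Gaussian measure, and write
$\gamma_A$ for $\gamma$ conditioned on a set $A$. We denote by $W_2^2$ the
minimal mean squared distance between two laws. Fix $n\ge2$ and draw
$a_1,\dots,a_n$ independently from $P_0$; they are almost surely distinct. We
consider two ways of attaching a noise vector $y_i$ to each $a_i$.

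\begin{enumerate}
\item[\bf (a)] \textbf{Minibatch transport.} Draw $z_1,\dots,z_n$
independently from $\gamma$. Let $\omega$ be the permutation minimizing
$\sum_i|a_i-z_{\omega(i)}|^2$, which is almost surely unique, and set
$y_i=z_{\omega(i)}$.
\item[\bf (b)] \textbf{Semidiscrete transport.} The Brenier map from $\gamma$
to $\frac1n\sum_i\delta_{a_i}$ sends a cell $B_i$ of mass $1/n$ to $a_i$.
Draw the $y_i$ independently from the laws $\gamma_{B_i}$.
\end{enumerate}

We compare these with a simpler procedure, in which each point draws its noise
without looking at the others. Given a kernel $\rho=(\rho_a)_{a\in\R^d}$, define
\begin{equation}
 \D_n(\rho)=\inf\ \frac1n\sum_{i=1}^n\E|y_i-y_i'|^2 .
 \label{eq:distance}
\end{equation}
The infimum is over all joint constructions in which, given $a_1,\dots,a_n$,
the $y_i'$ are independent with laws $\rho_{a_i}$. The data are not moved, and
the distance is \emph{not} divided by $d$.

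\subsection{Entropic transport with a local temperature}

We call $\rho$ a \emph{Gibbs kernel} if, for $P_0$-almost every $a$,
\begin{equation}
 \rho_a(\dd z)=\exp\!\left[\frac{a\cdot z-\psi(a)-\varphi(z)}{T(a)}\right]
 \gamma(\dd z),
 \label{eq:gibbs}
\end{equation}
where $\varphi:\R^d\to\R$ is convex, $T$ is measurable and positive, and
$\psi(a)$ is fixed by normalization. We attach to it the quantities
\begin{equation}
 I(a)=\KL(\rho_a\|\gamma),\qquad
 \nu=\int\rho_a\,P_0(\dd a),\qquad
 D_2(\nu)=\log\int\Big(\frac{\dd\nu}{\dd\gamma}\Big)^2\dd\gamma .
\end{equation}
The information $I(a)$ is finite, since the exponent in \eqref{eq:gibbs} is
bounded above by an affine function of $z$. The R\'enyi divergence $D_2(\nu)$
vanishes when $P_0(\dd a)\rho_a(\dd z)$ belongs to the set $\Pi(P_0,\gamma)$ of
couplings of $P_0$ and $\gamma$.

Ordinary entropic transport minimizes
$\int\frac12|a-z|^2\dd\pi+T\,\KL(\pi\|P_0\otimes\gamma)$ over
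$\Pi(P_0,\gamma)$. Its solution is the unique coupling of the form
\eqref{eq:gibbs} with $T(a)=T$ \cite{Nutz}; the potential
$\varphi(z)=T\log\int e^{(a\cdot z-\psi(a))/T}P_0(\dd a)$ is indeed convex.
Here $T$ is the multiplier of a constraint on the \emph{average} information.

A finite sample imposes a constraint point by point. In both schemes the law of
$y_1$ given $a_1$ has density at most $n$ with respect to $\gamma$, hence
relative entropy at most $\log n$. This suggests the problem
\begin{equation}
 \min\left\{\int\frac{|a-z|^2}{2}\,\dd\pi\ :\ \pi\in\Pi(P_0,\gamma),\quad
 \KL\big(\pi(\cdot\mid a)\,\|\,\gamma\big)\le\log n\ \text{ for a.e. }a\right\}.
 \label{eq:problem}
\end{equation}
For discrete measures, pointwise constraints of this kind were introduced as a
regularization method in \cite{VanAssel}. They go back to the perplexity of
stochastic neighbor embedding \cite{SNE}.

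\subsection{Main result}

\paragraph{Theorem.}
{\itshape There is a universal constant $C$ such that the following holds for
every $d\ge1$, every $n\ge2$, every atomless $P_0$ with finite second moment,
and both schemes {\rm(a)} and {\rm(b)}.
\begin{enumerate}
\item[\rm(i)] Problem \eqref{eq:problem} has a unique solution. It is given by
a Gibbs kernel $\rho^{(n)}$, with $I(a)=\log n$ for almost every $a$.
\item[\rm(ii)] The matched sample is close to an independent sample of this
solution:
\begin{equation}
 \D_n(\rho^{(n)})\le C\log(1+\log n).
 \label{eq:main}
\end{equation}
\item[\rm(iii)] More generally, every Gibbs kernel satisfies
\begin{equation}
 \D_n(\rho)\le C\Big[\log(1+\log n)+\E_{P_0}|I(a)-\log n|+D_2(\nu)\Big].
 \label{eq:general}
\end{equation}
\end{enumerate}}

Statement (ii) follows from (i) and (iii). We prove (iii) in
Section~\ref{sec:proof} and (i) in Appendix~\ref{app}.

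\paragraph{Discussion.}
Three scales should be compared. A noise vector has squared norm close to $d$.
In the examples of Section~\ref{sec:consequences}, the matching shifts its
conditional mean by a squared distance of order $\log n$. The error in
\eqref{eq:main} is of order $\log\log n$. When $n$ is exponential in $d$, an
effect of order $d$ is thus described with an error $O(\log d)$. In fixed
dimension, on the other hand, the bound carries no information.

Statement (iii) says when one temperature suffices: it is enough that $I(a)$
concentrate near $\log n$ for the ordinary entropic plan. For example, if
$P_0=p^{\otimes d}$ and $\iota(T)$ is the mutual information of the
one-dimensional plan at temperature $T$, the law of large numbers gives
$\D_n=o(d)$ for $n=\lceil e^{d\iota(T)}\rceil$.

The theorem also gives the cost of the random matching. Let $c_n$ be the
minimum in \eqref{eq:problem}. The law of $(a_1,y_1)$ is admissible in that
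problem, and two couplings with the same marginals differ in cost only through
$\E[(a-\E a)\cdot z]$. By Cauchy--Schwarz,
\begin{equation}
 0\le\tfrac12\E|a_1-y_1|^2-c_n
 \le\Big(C\,\E|a-\E a|^2\,\log(1+\log n)\Big)^{1/2}.
\end{equation}

\section{Comparison of transport cells and Gibbs measures}
\label{sec:proof}

The proof has four steps. We reduce both schemes to a random partition into
convex cells. We then bound the volume of the midpoints between these cells and
a family of overlapping sets. Averaging over the data gives a microcanonical
version of the theorem, which we finally convert into the canonical one.

\subsection{Classical inequalities}

We use the entropy inequality
\begin{equation}
 \int f\,\dd\alpha\le\KL(\alpha\|\beta)+\log\int e^f\dd\beta ,
 \label{eq:DV}
\end{equation}
and the three following facts.

\paragraph{Displacement convexity \cite{McCann,Villani}.}
If $(u,v)$ is an optimal coupling of $\alpha$ and $\beta$, the law of $(u+v)/2$
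has relative entropy with respect to $\gamma$ at most
$\frac12\KL(\alpha\|\gamma)+\frac12\KL(\beta\|\gamma)-\frac18W_2^2(\alpha,\beta)$.
A law carried by a set $M$ has relative entropy at least $-\log\gamma(M)$.
Hence, for Borel sets $A,B$ of positive measure,
\begin{equation}
 \gamma\Big(\frac{A+B}{2}\Big)\ge\sqrt{\gamma(A)\gamma(B)}\;
 e^{W_2^2(\gamma_A,\gamma_B)/8}.
 \label{eq:BM}
\end{equation}
The set on the left is analytic, and therefore measurable.

\paragraph{Talagrand's inequality \cite{Talagrand,OV}.}
If $\beta=e^h\gamma$ is a probability measure with $h$ concave, then
$W_2^2(\alpha,\beta)\le2\KL(\alpha\|\beta)$ for every $\alpha$.

\paragraph{Ehrhard's inequality \cite{Ehrhard}.}
Let $\Phi$ be the standard normal distribution function. For convex sets $A,B$
of positive measure and $0<s<1$,
\begin{equation}
 \Phi^{-1}\big(\gamma((1-s)A+sB)\big)\ge
 (1-s)\,\Phi^{-1}(\gamma(A))+s\,\Phi^{-1}(\gamma(B)).
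 \label{eq:Ehrhard}
\end{equation}

\subsection{Cavity cells}
\label{sec:cavity}

Given real numbers $V_1,\dots,V_n$, set
\begin{equation}
 \chi(z)=\max_j\,(a_j\cdot z+V_j),\qquad
 B_i=\{z:\ a_i\cdot z+V_i=\chi(z)\},\qquad p_i=\gamma(B_i).
 \label{eq:cells}
\end{equation}
The $p_i$ sum to one. Terms with $p_i=0$ are omitted from the sums below. We
claim that in both schemes there are random $V_i$ such that
\begin{gather}
 \E[p_i\mid a_1,\dots,a_n]=\frac1n,\qquad
 \E\sum_ip_i\log(np_i)\le1,
 \label{eq:cavity1}\\
 \D_n(\rho)\le\E\sum_ip_i\,W_2^2(\gamma_{B_i},\rho_{a_i})
 \quad\text{for every kernel }\rho .
 \label{eq:cavity2}
\end{gather}
For semidiscrete transport this is immediate: the Brenier cells have the form
\eqref{eq:cells}, with $p_i=1/n$.

For minibatch transport, fix the data and remove $z_1$, as in the cavity method
\cite{MP}. Let $V_i$ be the largest sum of scalar products obtained by matching
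$z_2,\dots,z_n$ with the data points other than $a_i$. Let $J$ be the index of
the point matched with $z_1$ in the full problem. Almost surely, $J=i$ if and
only if $z_1\in B_i$. Therefore, given $z_2,\dots,z_n$, the event $J=i$ has
probability $p_i$. On this event $y_i$ has law $\gamma_{B_i}$, while the $y_j$
with $j\ne i$ are determined by $z_2,\dots,z_n$.

Permuting the $z_j$ does not change $y=(y_1,\dots,y_n)$. So $J$ is uniform and
independent of $y$, which gives $\E p_i=1/n$. Let $\kappa_i$ be the conditional
law of $y_i$ given $y_1,\dots,y_{i-1}$. Conditioning further on $J=i$ does not
change it, so that
\begin{equation}
 \kappa_i=\E[\gamma_{B_i}\mid J=i,\ y_1,\dots,y_{i-1}].
\end{equation}
For either of the convex functionals $\Psi_i=\KL(\cdot\|\gamma)$ and
$\Psi_i=W_2^2(\cdot,\rho_{a_i})$, Jensen's inequality gives
\begin{equation}
 \frac1n\sum_i\E\,\Psi_i(\kappa_i)\le\E\,\Psi_J(\gamma_{B_J})
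 =\E\sum_ip_i\Psi_i(\gamma_{B_i}).
 \label{eq:jensen}
\end{equation}

The first choice is the argument behind Han's inequality \cite{Han}. The law of
$y$ is $\gamma^{\otimes n}$ conditioned on the identity being the optimal
permutation, an event of probability $1/n!$. By the chain rule for relative
entropy, the left-hand side of \eqref{eq:jensen} equals
$\frac1n\log n!\ge\log n-1$. The right-hand side is $-\E\sum_ip_i\log p_i$.
This proves \eqref{eq:cavity1}.

For the second choice we use Marton's sequential coupling \cite{Marton}. At
step $i$, given the past, draw $(y_i,y_i')$ from an optimal coupling of
$\kappa_i$ and $\rho_{a_i}$. Then $y$ has the correct law and the $y_i'$ are
independent with laws $\rho_{a_i}$. The mean cost is the left-hand side of
\eqref{eq:jensen}, which proves \eqref{eq:cavity2}.

\subsection{Midpoints of cells}

Consider a family of sets of positive measure of the form
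\begin{equation}
 A_a=\{z:\ a\cdot z\ge b(a)+\varphi(z)\},
 \label{eq:micro}
\end{equation}
where $b$ and $\varphi$ are real Borel functions. They are the microcanonical
counterparts of the measures \eqref{eq:gibbs}. In this subsection the data and
the $V_i$ are fixed. Write $A_i=A_{a_i}$ and
\begin{equation}
 w_i=\frac1{n\gamma(A_i)},\qquad F(z)=\sum_iw_i\mathbf 1_{A_i}(z).
\end{equation}
The sets $A_i$ may overlap, and $F$ measures by how much. For integers $k\ge1$
let
\begin{equation}
 A_{ik}=A_i\cap\{k-1<F\le k\},\qquad
 \theta_{ik}=\frac{\gamma(A_{ik})}{\gamma(A_i)},\qquad
 M_{ik}=\frac{A_{ik}+B_i}{2}.
\end{equation}
The key point is that taking midpoints with the cells does not increase the
overlap:
\begin{equation}
 \sum_iw_i\mathbf 1_{M_{ik}}(x)\le k\qquad\text{for all }x\in\R^d .
 \label{eq:overlap}
\end{equation}
For two partitions of the form \eqref{eq:cells}, the disjointness of the
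midpoint sets is combined with displacement convexity in \cite{OpenAI} to study
the stability of Brenier maps. Inequality \eqref{eq:overlap} allows one of the
two families to overlap.

To prove it, let $S$ be the set of indices $i$ with $x\in M_{ik}$, and assume
that it is not empty. For $i\in S$ write $2x=u_i+v_i$, with $u_i\in A_{ik}$ and
$v_i\in B_i$. Choose $j\in S$ minimizing $\varphi(u_j)+\chi(v_j)$. For every
$i\in S$,
\begin{align}
 a_i\cdot u_j&=a_i\cdot u_i+a_i\cdot(v_i-v_j)\notag\\
 &\ge b(a_i)+\varphi(u_i)+\chi(v_i)-\chi(v_j)
 \ \ge\ b(a_i)+\varphi(u_j).
\end{align}
The first inequality uses $u_i\in A_i$, $a_i\cdot v_i+V_i=\chi(v_i)$ and
$a_i\cdot v_j+V_i\le\chi(v_j)$. Thus the single point $u_j$ belongs to all the
$A_i$ with $i\in S$. It follows that $\sum_{i\in S}w_i\le F(u_j)\le k$, which
is \eqref{eq:overlap}.

Integrate \eqref{eq:overlap} against $\gamma$, divide by $k^2(k+1)$, and sum
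over $k$. Since $\sum_k1/(k(k+1))=1$, inequality \eqref{eq:BM} gives
\begin{equation}
 \sum_{i,k}\frac{w_i\sqrt{\theta_{ik}\gamma(A_i)p_i}}{k^2(k+1)}\,
 e^{W_2^2(\gamma_{A_{ik}},\gamma_{B_i})/8}\le1 ,
\end{equation}
where the sum runs over the finitely many pairs with $p_i\theta_{ik}>0$. This
reads $\sum_{i,k}p_i\theta_{ik}e^{Q_{ik}}\le1$, with
\begin{equation}
 Q_{ik}=\tfrac18W_2^2(\gamma_{A_{ik}},\gamma_{B_i})-\log\big(k^2(k+1)\big)
 +\tfrac12\log w_i-\tfrac12\log(np_i)-\tfrac12\log\theta_{ik}.
\end{equation}
The weights $p_i\theta_{ik}$ sum to one, so Jensen's inequality yields
$\sum p_i\theta_{ik}Q_{ik}\le0$. We drop the last term of $Q_{ik}$, which is
nonnegative. We also use $k^2(k+1)\le2(1+F)^3$ on $A_{ik}$, and the convexity
of $W_2^2$ for the mixture $\gamma_{A_i}=\sum_k\theta_{ik}\gamma_{A_{ik}}$.
The result is
\begin{equation}
 \sum_ip_iW_2^2(\gamma_{A_i},\gamma_{B_i})\le8\log2+
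 \sum_ip_i\Big[4\log(np_i)-4\log w_i+24\int\log(1+F)\,\dd\gamma_{A_i}\Big].
 \label{eq:deterministic}
\end{equation}

\subsection{The microcanonical estimate}

Let $\tilde\nu=\int\gamma_{A_a}P_0(\dd a)$. Its density with respect to
$\gamma$ is $f(z)=\int\mathbf 1_{A_a}(z)\gamma(A_a)^{-1}P_0(\dd a)$. We now
show that
\begin{equation}
 \E\sum_ip_iW_2^2(\gamma_{A_i},\gamma_{B_i})\le
 43+24\,\E_{P_0}\big|\log(n\gamma(A_a))\big|+24\,\KL(\tilde\nu\|\gamma).
 \label{eq:microbound}
\end{equation}
We may assume that the right-hand side is finite.

The quantities $w_i$, $A_i$ and $F$ depend on the data only. When we take the
expectation of \eqref{eq:deterministic}, the weights $p_i$ in front of the last
two terms can therefore be replaced by $1/n$, by \eqref{eq:cavity1}. By
symmetry, the expectation is at most
\begin{equation}
 8\log2+4-4\,\E\log w_1+24\,\E\log(1+F(u)),
 \label{eq:average}
\end{equation}
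where $u$ has law $\gamma_{A_1}$ given the data. The pair $(a_1,u)$ is
independent of $a_2,\dots,a_n$, so $\E[F(u)\mid a_1,u]\le w_1+f(u)$. By
Jensen's inequality,
\begin{equation}
 \E\log(1+F(u))\le\E\log(1+w_1)+\E\log(1+f(u)).
\end{equation}
The first term is at most $\log2+\E(\log w_1)_+$. Since $u$ has law $f\gamma$,
we have $\E[1/f(u)]\le1$, and the second term equals
\begin{equation}
 \KL(\tilde\nu\|\gamma)+\E\log\big(1+1/f(u)\big)\le\KL(\tilde\nu\|\gamma)+\log2 .
\end{equation}
Inserting these bounds in \eqref{eq:average} gives \eqref{eq:microbound},
because $4+56\log2<43$.

Note that no $\log\log n$ has appeared so far. If $\gamma(A_a)=1/n$ and
$\tilde\nu=\gamma$, as for the optimizers of capacity-constrained transport
\cite{KM} when they have the form \eqref{eq:micro}, the error is at most $43$.

\subsection{From the microcanonical to the canonical ensemble}

Let $\rho$ be a Gibbs kernel. Write $\rho_a=e^{h_a}\gamma$, where $h_a$ is
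concave, and choose
\begin{equation}
 A_a=\{z:\ h_a(z)\ge I(a)\}.
\end{equation}
These sets have the form \eqref{eq:micro}, with $b=\psi+TI$. We claim that
\begin{equation}
 e^{-I(a)-L(a)}\le\gamma(A_a)\le e^{-I(a)},\qquad
 L(a):=\log\Big[\sqrt{2\pi}\big(1+\sqrt{2I(a)}\big)\Big].
 \label{eq:volume}
\end{equation}
The upper bound is Markov's inequality. For the lower bound we apply Ehrhard's
inequality to level sets, as in \cite{PV}. Drop the index $a$. If $h$ is
constant, then $A=\R^d$ and there is nothing to prove. Otherwise $h$ is
unbounded below, and
\begin{equation}
 q(t)=-\Phi^{-1}\big(\gamma\{h\ge t\}\big)
\end{equation}
takes values in $(-\infty,+\infty]$. It is lower semicontinuous, and it is
convex by \eqref{eq:Ehrhard} and the concavity of $h$. By its definition,
$\gamma\{q(h)\ge s\}\le\Phi(-s)$ for all $s$. Hence
$\int e^{\lambda q(h)}\dd\gamma\le e^{\lambda^2/2}$ for $\lambda>0$. Since
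$I=\int h\,\dd\rho$, Jensen's inequality and \eqref{eq:DV} give
\begin{equation}
 q(I)\le\int q(h)\,\dd\rho\le\inf_{\lambda>0}\Big(\frac I\lambda+\frac\lambda2\Big)
 =\sqrt{2I}.
\end{equation}
Thus $\gamma(A)\ge\Phi(-\sqrt{2I})$. The Mills-ratio bound
$\Phi(-t)\ge e^{-t^2/2}/(\sqrt{2\pi}(1+t))$, valid for $t\ge0$, completes the
proof of \eqref{eq:volume}.

Set $\Delta=\E|I(a)-\log n|$ and $\ell=\E L(a)$. We may assume that $\Delta$
and $D_2(\nu)$ are finite. From $(1+\sqrt{2I})^2\le3(1+I)$ we get
\begin{equation}
 \ell\le\tfrac32+\tfrac12\log(1+\log n)+\tfrac12\Delta .
 \label{eq:ell}
\end{equation}
Estimate \eqref{eq:volume} has three consequences. First,
$\E|\log(n\gamma(A_a))|\le\Delta+\ell$. Second, since $h_a\ge I(a)$ on $A_a$,
\begin{equation}
 \KL(\gamma_{A_a}\|\rho_a)\le-\log\gamma(A_a)-I(a)\le L(a),
\end{equation}
so that $W_2^2(\gamma_{A_a},\rho_a)\le2L(a)$ by Talagrand's inequality. Third,
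joint convexity of relative entropy gives $\KL(\tilde\nu\|\nu)\le\ell$, and
then \eqref{eq:DV} gives
\begin{equation}
 \KL(\tilde\nu\|\gamma)=\KL(\tilde\nu\|\nu)
 +\int\log\frac{\dd\nu}{\dd\gamma}\,\dd\tilde\nu\le2\ell+D_2(\nu).
\end{equation}
We combine \eqref{eq:cavity1}, \eqref{eq:cavity2} and \eqref{eq:microbound}
with the triangle inequality for $W_2$:
\begin{equation}
 \D_n(\rho)\le2\big[43+24(\Delta+3\ell+D_2(\nu))\big]+4\ell .
\end{equation}
Together with \eqref{eq:ell} and $\log(1+\log n)>1/2$, this proves
\eqref{eq:general}.

\section{Diffusion, collapse and speciation at finite sample size}
\label{sec:consequences}

\subsection{Minibatch transport as a diffusion at finite noise}

Let $e(a)=a/|a|$ and consider the Gaussian channel
\begin{equation}
 y'=\sqrt{2\log n}\;e(a)+\xi,\qquad \xi\sim\gamma\ \text{ independent of }a.
 \label{eq:channel}
\end{equation}
This is a Gibbs kernel with $\varphi=0$, $I(a)=\log n$ and local temperature
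$T(a)=|a|/\sqrt{2\log n}$. A Gaussian integration gives
$D_2(\nu)=\log\E\,n^{2e(a_1)\cdot e(a_2)}$. Hence, for every $P_0$ as above,
\begin{equation}
 \D_n\le C\Big[\log(1+\log n)+\log\E\,n^{2e(a_1)\cdot e(a_2)}\Big].
 \label{eq:diffusion}
\end{equation}
The last term is small when two data points are nearly orthogonal. For
rotation-invariant data it is at most $2(\log n)^2/d$. The error is then
negligible compared with the squared shift $2\log n$ throughout the range
$1\ll\log n\ll d$.

Suppose in addition that $|a|$ is constant, so that $T(a)=T_n$. Then
\eqref{eq:channel} is the interpolant $\alpha a+\beta\xi$ with $\alpha=1/T_n$
and $\beta=1$, and $T_n$ is the temperature $\beta^2/\alpha$ assigned to it in
\cite{BM}. Up to the error \eqref{eq:diffusion}, the points on which flow
matching is trained are
\begin{equation}
 (1-t)\,a+t\,y'=\Big(1-t+\frac t{T_n}\Big)a+t\,\xi .
\end{equation}
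Their signal-to-noise ratio is $(1-t)/t+1/T_n$. At this accuracy, solving the
assignment problem amounts to using independent noise and starting from the
signal-to-noise ratio $1/T_n$ instead of zero.

\subsection{Gaussian mixtures}

We now take the model of \cite{BM},
\begin{equation}
 P_0=\tfrac12\N(m,\sigma^2I_d)+\tfrac12\N(-m,\sigma^2I_d),\qquad|m|^2=gd,
\end{equation}
with $g,\sigma>0$ fixed and $d\ge2$. Subscripts $\parallel$ and $\perp$ denote
the components along $m$ and orthogonal to it.

\paragraph{Temperature and collapse.}
Define
\begin{equation}
 r^2=1-n^{-2/(d-1)},\qquad T_n=\sigma\,\frac{1-r^2}{r}.
 \label{eq:Tn}
\end{equation}
If $\log n\le Kd$, the ordinary entropic plan at the constant temperature $T_n$
satisfies
\begin{equation}
 \D_n\le C_K\sqrt{\log n},
 \label{eq:mixture}
\end{equation}
where $C_K$ depends only on $K$. In the same range this plan shifts the noise
by a mean squared distance at least $r^2(d-1)$, which is of order $\log n$.

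To prove \eqref{eq:mixture}, note that the plan is the product of a
one-dimensional plan and of a transverse Gaussian plan. In the latter,
$z_\perp$ has conditional law $\N(ra_\perp/\sigma,(1-r^2)I_{d-1})$: this kernel
has the correct marginal and the form \eqref{eq:gibbs} with $T=T_n$. Its
information is
\begin{equation}
 I_\perp(a)=\log n+\frac{r^2}{2}\Big(\frac{|a_\perp|^2}{\sigma^2}-(d-1)\Big).
\end{equation}
Since $r^4\le r^2\le2\log n/(d-1)$, we obtain
$\E|I_\perp-\log n|\le\sqrt{\log n}$.

Along $m$, compare the entropic plan with the coupling in which $a_\parallel$
and $z_\parallel$ have the same sign and independent absolute values. This
coupling has mutual information $\log2$. Its cost exceeds the minimal one by at
most the product of the standard deviations of $|a_\parallel|$ and
$|z_\parallel|$, hence by at most $\sigma$. Optimality of the entropic plan
gives $\E I_\parallel\le\log2+\sigma/T_n\le\log2+e^{4K}$. Now
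\eqref{eq:mixture} follows from \eqref{eq:general}.

The condition that the information equal $\log n$ is also the one that locates
the collapse of a diffusion model onto its $n$ training points \cite{BBBM}. For
$\sigma=1$, formula \eqref{eq:Tn} reads $T_n=2\sinh t$, where $t=-\log r$ is
the time at which the Ornstein--Uhlenbeck channel on the transverse coordinates
carries $\log n$ nats. In this sense, exact transport on a sample is the
entropic annealing stopped at its collapse temperature.

\paragraph{Speciation.}
Let $d\to\infty$ with $\log n=o(d)$. Then
\begin{equation}
 T_n\simeq\sigma\sqrt{\frac d{2\log n}},
\end{equation}
which is below the speciation scale $\sqrt d$ only by a factor of order
$\sqrt{\log n}$. In \cite{BM} the width of the speciation window is measured by
the inverse slope of the barycentric projection along $m$. This slope is found
to be $gd/T$ for entropic transport, and it is $\sigma e^{gd/(2\sigma^2)}$ for
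optimal transport.

A single coordinate is below the resolution of \eqref{eq:mixture}, so we bound
the slope directly. Let $\hat a_n(\zeta)=\E[a_{1\parallel}\mid
y_{1\parallel}=\zeta]$. In both schemes,
\begin{equation}
 \operatorname{Lip}(\hat a_n)\le(2+o(1))\,\frac{gd}{T_n}.
 \label{eq:slope}
\end{equation}
The window is therefore at least of order $(d\log n)^{-1/2}$, and is not
exponentially thin.

By Section~\ref{sec:cavity} and symmetry, $(a_1,y_1)$ has the law of
$(\nabla\chi(z),z)$, where $z\sim\gamma$ is independent of $\chi$. Thus
$\hat a_n(\zeta)=\E\,\partial_\parallel\chi(\zeta,z_\perp)$. Fix $\chi$ and
replace it by $\chi_\beta=\beta^{-1}\log\sum_je^{\beta(a_j\cdot z+V_j)}$. The
gradient of $\chi_\beta$ is a convex combination of the $a_j$. Its Hessian is a
nonnegative combination of the matrices $(a_i-a_j)(a_i-a_j)^{\top}$. With
\begin{equation}
 \Lambda=\max_{i\ne j}\frac{(a_i-a_j)_\parallel^2}{|(a_i-a_j)_\perp|^2},
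 \qquad M=\max_j|a_{j\perp}|,
\end{equation}
we therefore have $0\le\partial_\parallel^2\chi_\beta\le
\Lambda\,\Delta_\perp\chi_\beta$, where $\Delta_\perp$ is the transverse
Laplacian. Gaussian integration by parts gives, for every $\zeta$,
\begin{equation}
 \E_{z_\perp}\Delta_\perp\chi_\beta
 =\E_{z_\perp}[z_\perp\cdot\nabla_\perp\chi_\beta]
 \le\E_{z_\perp}\max_j\,a_{j\perp}\cdot z_\perp\le M\sqrt{2\log n}.
\end{equation}
Let $\beta\to\infty$. The $a_{j\perp}$ are distinct, so for every $\zeta$ the
gradients converge for almost every $z_\perp$. Averaging over $\chi$, we find
$\operatorname{Lip}(\hat a_n)\le\E[\Lambda M]\sqrt{2\log n}$.

To estimate $\E[\Lambda M]$, choose $p$ with $\log n\ll p\ll d$. The $L^p$ norm
of a maximum of $N$ nonnegative variables is at most $N^{1/p}$ times the
largest of their norms. The $L^p$ norms of a chi-square variable with $d-1$
degrees of freedom and of its inverse are $(1+o(1))d$ and $(1+o(1))/d$. By
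H\"older's inequality,
\begin{equation}
 \E[\Lambda M]\le(1+o(1))\,n^{5/p}\,
 \frac{(2|m|+2\sigma\sqrt p)^2}{2\sigma^2d}\,\sigma\sqrt d
 =(2+o(1))\frac{g\sqrt d}{\sigma}.
\end{equation}
This proves \eqref{eq:slope}.

\section{Conclusion}

Unregularized optimal transport between Gaussian noise and $n$ data points
behaves as entropic transport to the underlying distribution, with $\log n$
nats of information per point. The error is of order $\log\log n$ whatever the
dimension and the data. The sample size thus selects a point on the temperature
scale that connects diffusion to optimal transport. In the Gaussian mixture, a
temperature of order one already requires exponentially many samples.

Three limitations should be kept in mind. The constants are far from optimized,
so the theorem identifies scalings and does not give useful numerical bounds at
practical batch sizes. We do not know whether $\log\log n$ can be replaced by a
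constant in \eqref{eq:main}, as it can in the microcanonical estimate. Finally,
the result concerns the law of the training pairs. Transferring it to the
velocity field learned from them would require control of conditional
expectations, which the distance \eqref{eq:distance} does not provide.

\appendix
\section{Appendix: Existence of the local temperature}
\label{app}

We prove statement (i) of the theorem by solving a dual problem. Set
$R=\log n>0$.

\subsection{The dual functional}

Let $u:\R^d\to\R$ be $\gamma$-integrable and bounded above by an affine
function. For $T>0$ define $\psi_T=T\log\int e^{u/T}\dd\gamma$ and
$\rho^T=e^{(u-\psi_T)/T}\gamma$. Every $\alpha$ of finite relative entropy
satisfies
\begin{equation}
 \int u\,\dd\alpha=\psi_T+T\,\KL(\alpha\|\gamma)-T\,\KL(\alpha\|\rho^T).
 \label{eq:identity}
\end{equation}
It follows that
\begin{equation}
 S(u):=\sup_{\KL(\alpha\|\gamma)\le R}\int u\,\dd\alpha
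 =\inf_{T>0}\,(TR+\psi_T).
 \label{eq:S}
\end{equation}
Indeed, \eqref{eq:identity} bounds the supremum by the infimum. The function
$T\mapsto\KL(\rho^T\|\gamma)$ is continuous and tends to $0$ at infinity. If it
takes the value $R$, equality holds at that $T$. Otherwise every $\rho^T$ is
admissible, so $S(u)\ge\psi_T$ for all $T$, and we let $T\to0$.

Let $\mathcal F$ be the class of sums of a finite $\gamma$-integrable convex
function and a bounded Borel function. For $\varphi\in\mathcal F$ set
\begin{equation}
 u_a(z)=a\cdot z-\varphi(z),\qquad
 \J(\varphi)=\int\varphi\,\dd\gamma+\int S(u_a)\,P_0(\dd a).
\end{equation}
This functional is nonnegative and unchanged when a constant is added to
$\varphi$. Moreover $\J(0)=\sqrt{2R}\,\E|a|$ is finite.

\subsection{A convex minimizer}

\paragraph{Reduction to convex functions.}
Let $\varphi\in\mathcal F$ with $\J(\varphi)<\infty$, and let $\eta>0$. Since
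$\psi_T$ is nonincreasing in $T$, formula \eqref{eq:S} provides a measurable
$T(a)\ge\eta$ such that
\begin{equation}
 T(a)R+\psi(a)\le S(u_a)+\eta(1+R),\qquad
 \psi(a):=T(a)\log\int e^{u_a/T(a)}\dd\gamma .
\end{equation}
Jensen's inequality gives $\psi\ge-\int\varphi\,\dd\gamma$, so $T$ and $\psi$
are $P_0$-integrable. The function
\begin{equation}
 G(z,c)=\int\exp\!\left[\frac{a\cdot z-\psi(a)-c}{T(a)}\right]P_0(\dd a)
\end{equation}
is jointly convex, and $\int G(z,\varphi(z))\,\dd\gamma=1$. Since $T\ge\eta$,
it is finite for almost every $z$ and all $c$, hence everywhere by convexity.
It decreases strictly from $+\infty$ to $0$ as a function of $c$. The equation
$G(z,\tilde\varphi(z))=1$ thus defines a finite function $\tilde\varphi$, which
is convex because its epigraph is $\{G\le1\}$.

Let $H$ and $\tilde H$ be the integrand of $G$ at $c=\varphi(z)$ and at
$c=\tilde\varphi(z)$. Convexity of the exponential gives
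$TH\ge T\tilde H+\tilde H(\tilde\varphi-\varphi)$. Integrating in $a$,
\begin{equation}
 \tilde\varphi(z)+\int T\tilde H\,\dd P_0\le\varphi(z)+\int TH\,\dd P_0 .
 \label{eq:improve}
\end{equation}
The right-hand side has $\gamma$-integral $\int\varphi\,\dd\gamma+\int T\dd P_0$.
As $\tilde\varphi$ has an affine minorant, it is integrable. By \eqref{eq:S}
and $\log x\le x-1$,
\begin{equation}
 S(a\cdot z-\tilde\varphi)\le T(a)R+\psi(a)
 +T(a)\Big(\int\tilde H\,\dd\gamma-1\Big).
\end{equation}
With \eqref{eq:improve}, this gives
$\J(\tilde\varphi)\le\J(\varphi)+\eta(1+R)$. The infimum of $\J$ over
$\mathcal F$ is therefore approached by convex functions.

\paragraph{Compactness.}
Take a minimizing sequence of convex $\varphi_k$ with
$\int\varphi_k\,\dd\gamma=0$. If $\int u\,\dd\gamma=0$ and $c=\min(1,R)$, the
density $1+c(\mathbf 1_{u>0}-\gamma\{u>0\})$ is admissible in \eqref{eq:S}.
Hence $S(u)\ge\frac c2\int|u|\,\dd\gamma$, and
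\begin{equation}
 \J(\varphi_k)\ge\frac c2\Big(\int|\varphi_k|\,\dd\gamma-\E|a|\Big).
\end{equation}
The $\varphi_k$ are thus bounded in $L^1(\gamma)$. Being convex, they are
locally uniformly bounded and Lipschitz \cite{EG}. A subsequence converges
locally uniformly to a finite convex $\varphi$, and has a common minorant of
the form $-C'(1+|z|)$. By Fatou's lemma, $\varphi$ is integrable and
$\int\varphi\,\dd\gamma\le0$.

The supremum in \eqref{eq:S} can be restricted to compactly supported $\alpha$.
To see this, mix $\alpha$ with a small amount of $\gamma$, which makes the
constraint strict, and then condition on a large ball. It follows that
$S(a\cdot z-\varphi)\le\liminf_kS(a\cdot z-\varphi_k)$ for every $a$. The terms
on the right are nonnegative, so Fatou's lemma shows that $\varphi$ minimizes
$\J$ over $\mathcal F$.

\subsection{The optimal coupling}

\paragraph{The temperature is positive.}
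Let $\varphi$ be this minimizer. It is differentiable almost everywhere, and
$\nabla\varphi(z)=a$ at any maximum of $u_a$ where it is differentiable. Hence
the set of maxima of $u_a$ is $\gamma$-null, except for countably many $a$.
These exceptions have $P_0$-measure zero, since $P_0$ has no atoms.

For every other $a$, the mass $\gamma\{u_a>t\}$ tends to zero as $t$ increases
to $\sup u_a$. For each such $t$, the measure $\rho^T$ built from $u_a$
concentrates on $\{u_a>t\}$ as $T\to0$. Consequently
$\KL(\rho^T\|\gamma)\to\infty$. This entropy is continuous and strictly
decreasing in $T$, so it equals $R$ at a unique $T(a)>0$, which depends
measurably on $a$. The corresponding measures $\rho_a$ form a Gibbs kernel with
$I(a)=R$, and $S(u_a)=T(a)R+\psi(a)$.

\paragraph{The noise marginal is Gaussian.}
For a bounded Borel function $v$ and $\varepsilon>0$, minimality and
\eqref{eq:S} give
\begin{equation}
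 0\le\frac{\J(\varphi+\varepsilon v)-\J(\varphi)}{\varepsilon}
 \le\int v\,\dd\gamma+\int\frac{T(a)}{\varepsilon}
 \log\Big(\int e^{-\varepsilon v/T(a)}\dd\rho_a\Big)P_0(\dd a).
\end{equation}
The last integrand is bounded by $\sup|v|$ and tends to $-\int v\,\dd\rho_a$
as $\varepsilon\to0$. Thus $\int v\,\dd\nu\le\int v\,\dd\gamma$. Applying this
to $-v$ as well, we obtain $\nu=\gamma$.

\paragraph{Optimality and uniqueness.}
Let $\pi$ be admissible in \eqref{eq:problem}, with conditional laws $\pi_a$.
By \eqref{eq:identity},
\begin{equation}
 \int a\cdot z\,\dd\pi
 =\int\varphi\,\dd\gamma+\iint u_a\,\dd\pi_a\,P_0(\dd a)
 \le\J(\varphi)-\int T(a)\,\KL(\pi_a\|\rho_a)\,P_0(\dd a).
\end{equation}
The value $\J(\varphi)$ is reached when $\pi_a=\rho_a$ almost everywhere, and
only then. At fixed marginals, maximizing $\int a\cdot z\,\dd\pi$ is the same as
minimizing the quadratic cost. This proves statement (i), with
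$\rho^{(n)}=\rho$.

\end{document}
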